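\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\score}{\mathrm{sc}}

\title{The optimal majority rule for the $3$-wise Kemeny problem\\
and space reduction for every $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If every duel of an alternative is decided by at least $3/4$ of the votes, then every Kemeny median respects all of these duels. Phung and Hamel showed that this space reduction rule of Betzler et al.\ fails for the $3$-wise Kemeny scheme from six alternatives on. We find its exact replacement: the $s$-majority rule holds for all elections under the $3$-wise scheme if and only if $s\geq(9+\sqrt3)/12\approx0.8943$. In particular, the threshold $5/6$, known to suffice under additional hypotheses, does not suffice in general. The optimal threshold of the $3$-wise Extended Condorcet criterion is $(3+\sqrt3)/6$. For the $k$-wise scheme, we prove the majority rule at the threshold $1-1/(4k)$, which is optimal up to $O(\log k/k^2)$. At the stricter threshold $1-1/(16k)$, we extend the rule to alternatives with some close duels. As a consequence, for fixed $k$, one can determine in polynomial time the order in all $k$-wise medians of all but $O(d)$ pairs, where $d$ is the average Kendall-tau distance between the votes, and compute a median in time $2^{O(\sqrt d)}$ times a polynomial. All votes are assumed to be complete and strict.
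\end{abstract}

\section{Introduction}

An \emph{election} consists of a set $C$ of $n$ alternatives and a \emph{voting profile} $V$ of $m$ votes, each a complete and strict ranking of $C$. We write $x>y$ when $x$ is ranked before $y$. The $k$-wise Kendall-tau distance of Gilbert, Portoleau and Spanjaard \cite{GPS} counts the subsets of at most $k$ alternatives in which two rankings have different winners. A \emph{$k$-wise median} is a ranking whose total distance to the votes is minimal. For $k=2$, this is Kemeny's rule. Larger values of $k$ give more weight to the top of the votes, and the resulting schemes belong to the assent-maximizing rules of Baldiga and Green \cite{BG}.

Computing a $k$-wise median is NP-hard for every fixed $k\geq2$ \cite{GPS}, so one looks for rules that read parts of all medians directly from the profile. For $k=2$, a basic tool is the $3/4$-majority rule of Betzler, Bredereck and Niedermeier \cite{BBN}. It fixes the position of every \emph{non-dirty} alternative, that is, one that wins or loses each of its duels by a $3/4$ majority. The threshold is optimal, and the rule comes with a guarantee: at most $16d/3$ alternatives remain, where $d$ is the average Kendall-tau distance between two votes.

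Phung and Hamel \cite{PH1} proved that the $3/4$-majority rule holds for all $3$-wise elections with $n$ alternatives exactly when $n\leq5$. They proposed a $5/6$-majority rule in its place \cite{PH2}. As recalled in \cite{PH1}, that rule needs additional hypotheses, among them that $|I|(|I|-4)$ is at most three times the number of alternatives ranked after $x$, where $I$ is the set of alternatives that beat $x$. Their $3$-wise Extended Condorcet criterion also restricts the size of the leading set \cite[Theorem~15]{PH2}. To our knowledge, there was no $k\geq3$ for which a threshold below $1$ had been proved to work in all elections.

Our first and central result settles the case $k=3$ (Theorem~\ref{t:three}). The optimal threshold of the $3$-wise majority rule is
\[
\frac{9+\sqrt3}{12}=0.8943\ldots,
\]
and that of the $3$-wise Extended Condorcet criterion is $(3+\sqrt3)/6=0.7886\ldots$. Thus the additional hypotheses above cannot be removed. Example~\ref{ex:56} is an election with $12$ votes in which every median violates the $5/6$-majority rule.

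Our second result treats every $k$ (Theorem~\ref{t:k}). The threshold $1-1/(4k)$ works for any number of alternatives, and the constant $4$ is asymptotically optimal. The same method gives a rule for a single pair: if $x>y$ in more than a proportion $1-1/(8n)$ of the votes, then $x>y$ in all $k$-wise medians (Theorem~\ref{t:always}). The order $1/n$ is optimal, whereas the known $3$-wise bound has order $1/n^2$ \cite{PH2}.

Non-dirty alternatives can be rare, and our third result does not require any (Theorem~\ref{t:dirty}). Call a duel close if neither side obtains a proportion $1-1/(16k)$ of the votes. We confine each alternative, in all medians, to an explicit interval of positions whose length is proportional to the number of its own close duels. For fixed $k$, these intervals determine all but $O(d)$ pairs, which is optimal up to a constant factor. They also give an exact algorithm with running time $2^{O(\sqrt d)}\,\mathrm{poly}(n,m)$, a bound obtained for $k=2$ by Karpinski and Schudy \cite{KS}. The constants are large. The result is thus a worst-case complement to the Major Order Theorems \cite{MH,PH1}, whose efficiency was measured experimentally.

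The difficulty for $k\geq3$ is the following. Suppose that $b$ loses heavily to every member of a set $A$. It may still win $\{b,a,a'\}$ more often than $a$ does, because $a$ and $a'$ split their support. Hence the gain from moving $b$ behind $A$ depends on how the median orders $A$, and the hypothesis gives no information on that order. As in \cite{MH,PH1}, we compare a median with several other rankings and add the resulting inequalities. Our comparison rankings reverse or shuffle whole final segments of $A$. Table~\ref{table} summarizes the results.

\begin{table}[ht]
\centering\small
\caption{Thresholds and guarantees valid for all elections}\label{table}
\renewcommand{\arraystretch}{1.4}
\begin{tabularx}{\textwidth}{|X|X|X|X|}
\hline
\textbf{Criterion} & \textbf{Kemeny rule} & \textbf{$3$-wise rule} & \textbf{$k$-wise rule}\\ \hline
Majority rule & $3/4$, optimal \cite{BBN} & $\frac{9+\sqrt3}{12}$, optimal (Theorem~\ref{t:three}) & $1-\frac1{4k}$ (Theorem~\ref{t:k})\\ \hline
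Extended Condorcet criterion & above $1/2$ \cite{Tr} & $\frac{3+\sqrt3}{6}$, optimal (Theorem~\ref{t:three}) & $1-\frac1{2k}$ (Theorem~\ref{t:k})\\ \hline
Extended Always theorem & above $1-\frac1n$ \cite{PH2} & above $1-\frac1{n^2-3n+4}$ \cite{PH2} & above $1-\frac1{8n}$ (Theorem~\ref{t:always})\\ \hline
Exact algorithm, up to a polynomial & $2^{O(\sqrt d)}$ \cite{KS} & $2^{O(\sqrt d)}$ (Corollary~\ref{c:space}) & $2^{O(k^3\sqrt d)}$ (Corollary~\ref{c:space})\\ \hline
\end{tabularx}
\end{table}

\section{Preliminaries}

\subsection{The $k$-wise Kemeny rule}

Fix $k\geq2$. A \emph{menu} is a nonempty set of at most $k$ alternatives. The symbols $\PP$ and $\EE$ refer to a vote drawn uniformly from $V$. For $x\notin T$, the \emph{share} of $x$ in $T\cup\{x\}$ is
\[
\omega(x,T)=\PP(x>t\text{ for all }t\in T).
\]
The \emph{score} $\score(\pi)$ of a ranking $\pi$ is the sum, over all menus, of the share of the member that $\pi$ ranks first. The total $k$-wise distance from $\pi$ to $V$ equals a constant minus $m\cdot\score(\pi)$. Hence the $k$-wise medians are the rankings of maximal score. The \emph{gain} of a modification of $\pi$ is the resulting change in score.

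For $x\notin R$ and $j,r\geq0$, put
\[
g_j(r)=\sum_{i=0}^{j}\binom ri,\qquad
W_j(x,R)=\sum_{T\subset R,\ |T|\leq j}\omega(x,T)=\EE\, g_j\bigl(|\{t\in R: x>t\}|\bigr).
\]
If $R_x$ is the set of alternatives ranked after $x$ in $\pi$, then
\begin{equation}\label{e:score}
\score(\pi)=\sum_{x\in C}W_{k-1}(x,R_x).
\end{equation}

\subsection{Majority rules}

\begin{definition}
Let $1/2<s\leq1$. We write $x\geq_s y$ if $\PP(x>y)\geq s$, and $A\geq_sB$ if $a\geq_sb$ for all $a\in A$ and $b\in B$. A pair $\{x,y\}$ is \emph{dirty} at the threshold $s$ if neither $x\geq_sy$ nor $y\geq_sx$. An alternative is \emph{non-dirty} if it lies in no dirty pair.

An election satisfies the \emph{$s$-majority rule} if every median orders each pair containing a non-dirty alternative as the majority does. It satisfies the \emph{$s$-Extended Condorcet criterion} ($s$-XCC) if, for every partition $C=A\cup B$ with $A\geq_sB$, every median ranks all of $A$ before all of $B$.
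\end{definition}

\begin{lemma}\label{l:trans}
For $0\leq\eta<1/2$, the $(1-\eta)$-XCC implies the $(1-\eta/2)$-majority rule.
\end{lemma}

\begin{proof}
Let $C=A\cup\{x\}\cup B$ with $A\geq_{1-\eta/2}\{x\}\geq_{1-\eta/2}B$. For $a\in A$ and $b\in B$, we have $\PP(a>x>b)\geq1-\eta$. Now apply the criterion to the partitions $(A,\{x\}\cup B)$ and $(A\cup\{x\},B)$.
\end{proof}

\subsection{Exchanging consecutive alternatives}

Suppose that $y$ immediately precedes $x$ in a ranking, and let $R$ be the set of alternatives after both. As in \cite{GPS}, the gain of exchanging them is
\begin{equation}\label{e:swap}
\Gamma(x,y,R)=\sum_{T\subset R,\ |T|\leq k-2}\bigl(\omega(x,T\cup\{y\})-\omega(y,T\cup\{x\})\bigr)\geq-g_{k-2}(|R|).
\end{equation}
If $x\geq_{1-\eta}y$, then each term is at least $\omega(x,T)-2\eta$, so that
\begin{equation}\label{e:swap2}
\Gamma(x,y,R)\geq W_{k-2}(x,R)-2\eta\, g_{k-2}(|R|).
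\end{equation}

\begin{lemma}\label{l:last}
Let $C=A\cup B$ be a partition and let $\pi$ be a median that does not rank $A$ before $B$. Then $\pi$ ends with
\[
b>a_N>\dots>a_1>B',
\]
where $N\geq1$, $b\in B$, $a_i\in A$ and $B'\subset B$. With $R_i=\{a_1,\dots,a_{i-1}\}\cup B'$, we have
\begin{equation}\label{e:last}
\sum_{i=1}^N\Gamma(a_i,b,R_i)\leq0.
\end{equation}
\end{lemma}

\begin{proof}
Take for $b$ the last member of $B$ that precedes some member of $A$. The sum in \eqref{e:last} is the gain of moving $b$ just behind $a_1$.
\end{proof}

\section{The optimal $3$-wise majority rule}

Throughout this section, $k=3$.

\subsection{The $5/6$-majority rule fails in general}

\begin{example}\label{ex:56}
Let $\rho$ be a ranking of a set $A$ of $22$ alternatives, and let $\bar\rho$ be its reverse. Add two alternatives $x,b$ and consider the profile
\begin{align*}
&r_1: b>\rho>x\ \text{ (2 votes)}, &&r_2: x>b>\rho\ \text{ (2 votes)},\\
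&r_3: \rho>x>b\ \text{ (3 votes)}, &&r_4: \bar\rho>x>b\ \text{ (5 votes)}.
\end{align*}
Since $A\geq_{5/6}\{x\}\geq_{5/6}\{b\}$, the $5/6$-majority rule would require the form $A>x>b$.

No ranking of this form is better than $\rho>x>b$. Indeed, in each triple of $A$, the first member under $\rho$ wins $7$ votes out of $12$. Moreover, if $u$ precedes $v$ in $\rho$, then the menus $\{u,v\}$, $\{u,v,x\}$, $\{u,v,b\}$ give $7+5+3$ votes to $u$ and the same total $5+5+5$ to $v$. The other menus do not depend on the order of $A$.

Now move $b$ to the top of $\rho>x>b$. Counted in votes, each menu $\{b,u,v\}$ gains $4-3$, each $\{b,u\}$ gains $4-8$, each $\{b,u,x\}$ gains $2-8$, and $\{b,x\}$ gains $2-10$. The total is $\binom{22}2-10\cdot22-8=3>0$. Hence no $3$-wise median has the form $A>x>b$.
\end{example}

\subsection{The exact thresholds}

\begin{theorem}\label{t:three}
Let $1/2<s\leq1$. With respect to the $3$-wise Kemeny scheme:
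\begin{itemize}
\item[\rm(a)] all elections satisfy the $s$-majority rule if and only if $s\geq(9+\sqrt3)/12$;
\item[\rm(b)] all elections satisfy the $s$-XCC if and only if $s\geq(3+\sqrt3)/6$.
\end{itemize}
\end{theorem}

For the rest of the section, put
\[
\eta=\frac{3-\sqrt3}{6}=0.211\ldots,\qquad p=\frac{\eta}{1-\eta}=2-\sqrt3=0.267\ldots
\]
The two thresholds are $1-\eta/2$ and $1-\eta$. From $6\eta(1-\eta)=1$, we obtain
\begin{equation}\label{e:const}
1-5\eta+p\eta=0,\qquad(1-\eta)(1-p)^2=2\eta.
\end{equation}
Theorem~\ref{t:three} follows from Lemma~\ref{l:trans} and the next two lemmas, which give necessity and sufficiency.

\begin{lemma}\label{l:three-lower}
For every rational $\theta\in(\eta,1/2)$, there is an election over a set $A\cup\{x,b\}$ with
\begin{equation}\label{e:pattern}
A\geq_{1-\theta/2}\{x\}\geq_{1-\theta/2}\{b\},\qquad A\geq_{1-\theta}\{x,b\},
\end{equation}
in which no $3$-wise median ranks all of $A$ before $b$.
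\end{lemma}

\begin{proof}
Since $\theta>\eta$, the relations $(1-\eta)p=\eta$ and \eqref{e:const} show that
\begin{equation}\label{e:choice}
(1-\theta)r<\theta,\qquad \theta+(1-\theta)r>(1-\theta)(1-r)^2
\end{equation}
for $r=p$. By continuity, we can fix a rational $r\in(0,1)$ satisfying \eqref{e:choice}.

Let $\rho\colon a_N>\dots>a_1$ be a ranking of $A$, where $N$ is large. Define a random ranking $\tau$ of $A$ as follows. Mark each alternative independently with probability $r$. List the marked alternatives in the order $\rho$, and then the unmarked ones in the reverse order. A vote is
\[
b>\rho>x,\qquad x>b>\rho,\qquad\text{or}\qquad\tau>x>b,
\]
with respective probabilities $\theta/2$, $\theta/2$ and $1-\theta$. All probabilities are rational, so a finite profile realizes this distribution. It satisfies \eqref{e:pattern}.

For $i>j>l$, the shares of $a_i,a_j,a_l$ in their triple are
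\[
\theta+(1-\theta)r,\qquad(1-\theta)(1-r)r,\qquad(1-\theta)(1-r)^2.
\]
By \eqref{e:choice}, the first exceeds the other two by a positive constant. Let $\pi$ be a median, and call a triple of $A$ \emph{bad} if $\pi$ and $\rho$ give it different winners. Only $O(N^2)$ menus are not triples of $A$. Comparing $\pi$ with $\rho>x>b$, we see that there are $O(N^2)$ bad triples.

If $i>j$ and $\pi$ ranks $a_j$ before $a_i$, then the $i-2$ triples $\{a_i,a_j,a_l\}$ with $l<i$, $l\neq j$ are bad. Each bad triple arises in this way at most twice. By separating the cases $i\leq\sqrt N+2$ and $i>\sqrt N+2$, we find that $\pi$ and $\rho$ disagree on $O(N^{3/2})$ pairs.

Suppose that $\pi$ ranks $A$ before $b$, and move $b$ to the top. If $\pi$ and $\rho$ agree on $\{a_i,a_j\}$, then the menu $\{b,a_i,a_j\}$ gains the positive constant $\theta-(1-\theta)r$. There are $\binom N2-O(N^{3/2})$ such menus and only $O(N^{3/2})$ other menus containing $b$. For large $N$ the total gain is positive, a contradiction.
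\end{proof}

\begin{lemma}\label{l:three-upper}
Every election satisfies the $(1-\eta)$-XCC for the $3$-wise Kemeny scheme.
\end{lemma}

\begin{proof}
Suppose that $A\geq_{1-\eta}B$ and that a median $\pi$ does not rank $A$ before $B$. We use the notation of Lemma~\ref{l:last} and put $M=|B'|$.

We enlarge the probability space by an independent uniform random variable. For each $j$, we can then choose an event $E_j$ of probability exactly $\eta$ that contains the event $b>a_j$. For $i>j$, define
\[
q_{ij}=\PP(a_i>a_j),\qquad e_{ij}=\PP(a_i>a_j,\ E_j^c)-\eta,\qquad z_{ij}=\PP(a_j>a_i,\ E_j).
\]
Then $z_{ij}\geq0$ and
\begin{equation}\label{e:q}
q_{ij}=2\eta+e_{ij}-z_{ij}.
\end{equation}

\emph{Step 1: moving $b$.} Consider the terms of $\Gamma(a_i,b,R_i)$ in \eqref{e:swap}. The share of $b$ is at most $\eta$ in each of them. The share of $a_i$ is at least $1-\eta$ for $T=\varnothing$, at least $1-2\eta$ for $T=\{t\}\subset B'$, and at least $\eta+e_{ij}$ for $T=\{a_j\}$. Hence
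\[
\Gamma(a_i,b,R_i)\geq\gamma_i:=1-2\eta+M(1-3\eta)+\sum_{j<i}e_{ij}.
\]
Put $G_w=\gamma_1+\dots+\gamma_w$. We shall prove that $G_w>0$ for $1\leq w\leq N$, which contradicts \eqref{e:last}. To do so, we fix $w$ and estimate the gain of reversing the segment $a_w>\dots>a_1$ of $\pi$.

\emph{Step 2: one triple of the segment.} Let $w\geq i>j>l$. The gain $\Delta_{ijl}$ of the menu $\{a_i,a_j,a_l\}$ is the share of $a_l$ minus the share of $a_i$. Inspection of the six orders of the triple gives the identity
\begin{equation}\label{e:identity}
\Delta_{ijl}=1-q_{ij}-q_{il}-q_{jl}+\PP(a_i>a_l,\ a_j>a_l)+\PP(a_l>a_i>a_j).
\end{equation}
The last probability is nonnegative and at least $q_{ij}-q_{il}$. Thus
\[
\PP(a_l>a_i>a_j)\geq\frac p2\,(q_{ij}-q_{il})=\frac p2\,(e_{ij}-e_{il}-z_{ij}+z_{il}).
\]
We split the other probability in \eqref{e:identity} according to $E_l$. Put $Y_{il}=\mathbf 1_{E_l^c}(\mathbf 1_{a_i>a_l}-p)$. Using $p(1-\eta)=\eta$, we find that
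\begin{align*}
\PP(a_i>a_l,\ a_j>a_l,\ E_l)&\geq\eta-z_{il}-z_{jl},\\
\PP(a_i>a_l,\ a_j>a_l,\ E_l^c)&=p\eta+p(e_{il}+e_{jl})+\EE[Y_{il}Y_{jl}].
\end{align*}
Substitute these three relations and \eqref{e:q} in \eqref{e:identity}. The constant term is $1-5\eta+p\eta=0$. The terms in $z$ add up to $(1-p/2)z_{ij}+(p/2)z_{il}\geq0$. Therefore,
\begin{equation}\label{e:triple}
\Delta_{ijl}\geq-\Bigl(1-\frac p2\Bigr)(e_{ij}+e_{il})-(1-p)e_{jl}+\EE[Y_{il}Y_{jl}].
\end{equation}
For each $l$, the square $(\sum_{l<i\leq w}Y_{il})^2$ is nonnegative. Consequently,
\begin{equation}\label{e:square}
\sum_{l<j<i\leq w}\EE[Y_{il}Y_{jl}]\geq-\frac12\sum_{j<i\leq w}\EE[Y_{ij}^2]
=-\frac12\sum_{j<i\leq w}\bigl(\eta(1-p)+(1-2p)e_{ij}\bigr).
\end{equation}

\emph{Step 3: the whole reversal.} The other affected menus are $\{a_i,a_j\}$ and $\{a_i,a_j,t\}$ with $j<i\leq w$ and $t\in B'$. By \eqref{e:const} and \eqref{e:q}, their gains are respectively at least
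\[
1-2q_{ij}\geq\eta(1-p)-2e_{ij},\qquad 1-2q_{ij}-\eta\geq-p\eta-2e_{ij}.
\]
We add these bounds to the sum of \eqref{e:triple} over all triples, and we apply \eqref{e:square}. The total coefficient of $-e_{ij}$ does not depend on $j$. It equals
\[
c_i=\Bigl(1-\frac p2\Bigr)(i-2)+(1-p)(w-i)+\Bigl(\frac12-p\Bigr)+2+2M
=(1-p)w+\frac p2\,i+\frac12+2M.
\]
We define $c_1$ by the same formula. Since $\pi$ is a median, the gain of the reversal is at most $0$, and so
\[
\sum_{i\leq w}c_i\sum_{j<i}e_{ij}\geq\binom w2\Bigl(\frac{\eta(1-p)}2-p\eta M\Bigr)\geq-p\eta M\sum_{i\leq w}(i-1).
\]
As $c_i>i/2$, $1-3\eta>1/3$ and $p\eta<1/6$, it follows that
\[
\sum_{i\leq w}c_i\gamma_i\geq(1-2\eta)\sum_{i\leq w}c_i+M\sum_{i\leq w}\bigl((1-3\eta)c_i-p\eta(i-1)\bigr)>0.
\]
Finally, $c_{i+1}-c_i=p/2$, so summation by parts turns this inequality into
\[
c_wG_w>\frac p2\,(G_1+\dots+G_{w-1}).
\]
By induction on $w$, every $G_w$ is positive, as required.
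\end{proof}

\section{Majority rules for the $k$-wise Kemeny scheme}

\subsection{An asymptotically optimal threshold}

Let $s_k$ be the infimum of the thresholds $s$ for which all elections satisfy the $s$-majority rule under the $k$-wise scheme. Define $t_k$ in the same way for the $s$-XCC.

\begin{theorem}\label{t:k}
For every $k\geq2$, all elections satisfy the $(1-\frac1{4k})$-majority rule and the $(1-\frac1{2k})$-XCC under the $k$-wise Kemeny scheme. Moreover, as $k\to\infty$,
\[
s_k=1-\frac1{4k}-O\Bigl(\frac{\log k}{k^2}\Bigr),\qquad
t_k=1-\frac1{2k}-O\Bigl(\frac{\log k}{k^2}\Bigr).
\]
\end{theorem}

A median optimizes the quantities $W_{k-1}$, whereas \eqref{e:swap2} involves $W_{k-2}$. The next two lemmas pass from the former to the latter.

\begin{lemma}\label{l:ratio}
The ratio $\lambda(r)=g_{k-2}(r)/g_{k-1}(r)$ is nonincreasing in $r$. Consequently, $W_{k-2}(x,R)\geq\lambda(|R|)\,W_{k-1}(x,R)$ whenever $x\notin R$.
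\end{lemma}

\begin{proof}
We have $1/\lambda(r)=1+\binom r{k-1}/g_{k-2}(r)$. The last quotient vanishes for $r<k-1$. It is nondecreasing for $r\geq k-1$, because $\binom ri/\binom r{k-1}$ is nonincreasing in $r$ for each $i\leq k-2$. Hence $g_{k-2}(r)\geq\lambda(|R|)g_{k-1}(r)$ for all $r\leq|R|$, and it remains to average over the votes.
\end{proof}

\begin{lemma}\label{l:share}
Suppose that a $k$-wise median ends with $a_N>\dots>a_1>B'$, where $N\geq1$, the set $B'$ may be empty, and $\PP(b>a_i)\leq1/k$ for all $i$ and all $b\in B'$. With $R_i=\{a_1,\dots,a_{i-1}\}\cup B'$, we have
\[
\sum_{i=1}^NW_{k-2}(a_i,R_i)>\frac1k\sum_{i=1}^Ng_{k-2}(|R_i|).
\]
\end{lemma}

\begin{proof}
Fix $1\leq w\leq N$ and reorder $A_w=\{a_1,\dots,a_w\}$ uniformly at random. This only affects menus that lie in $A_w\cup B'$ and meet $A_w$. Suppose that such a menu has $j$ members in $A_w$, and thus at most $k-j$ in $B'$. Its winner in a random vote lies in $A_w$ with probability at least $1-(k-j)/k=j/k$. After the reordering, its expected contribution to the score is therefore at least $1/k$. For a singleton, the contribution is $1$. Since no reordering improves the median,
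\[
\sum_{i\leq w}\Bigl(W_{k-1}(a_i,R_i)-\frac1k\,g_{k-1}(|R_i|)\Bigr)>0\qquad(1\leq w\leq N).
\]
The numbers $\lambda(|R_i|)$ are positive and nonincreasing in $i$. By summation by parts, the sum for $w=N$ stays positive when its $i$-th term is multiplied by $\lambda(|R_i|)$. Lemma~\ref{l:ratio} now gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:k}]
Suppose that $A\geq_{1-1/(2k)}B$ and that a median does not rank $A$ before $B$. In the notation of Lemma~\ref{l:last}, we obtain from \eqref{e:swap2} and Lemma~\ref{l:share} that
\[
\sum_{i=1}^N\Gamma(a_i,b,R_i)\geq\sum_{i=1}^N\Bigl(W_{k-2}(a_i,R_i)-\frac1k\,g_{k-2}(|R_i|)\Bigr)>0.
\]
This contradicts \eqref{e:last}. Together with Lemma~\ref{l:trans}, it proves the first assertion.

For the lower bounds, fix $k$ so large that $h=\lceil42\ln k\rceil<k/4$, and put
\[
\theta'=\frac1{2(k-h)},\qquad\theta=\theta'+k^{-2},\qquad\beta=\theta+\theta'.
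\]
Let $\rho$ rank a set $A$ of $N$ alternatives, where $N\to\infty$. Let $A_0$ consist of its first $\lceil7N\ln k/k\rceil$ members, and let $A_1=A\setminus A_0$. Let $\tau$ list $A_1$ in uniformly random order and then $A_0$ in the order $\rho$. Take a profile in which a vote is
\[
b>\rho>x,\qquad x>b>\rho,\qquad\rho>x>b,\qquad\text{or}\qquad\tau>x>b,
\]
with respective probabilities $\theta/2$, $\theta/2$, $\theta'$ and $1-\beta$. It satisfies \eqref{e:pattern}, and $\theta=1/(2k)+O(\log k/k^2)$. It thus suffices to show that no median ranks $A$ before $b$.

Call a $k$-subset of $A$ \emph{typical} if it has between $1$ and $h$ members in $A_0$. For a random $k$-subset, the number of such members tends in law to a binomial variable of mean $7\ln k$. This variable vanishes with probability at most $k^{-7}$. By Chernoff's bound, it exceeds $h$ with probability at most $2^{-h}\leq k^{-7}$. For large $N$, the proportion of atypical subsets is therefore at most $3k^{-7}$.

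In a typical subset, the first member under $\rho$ has share $\beta$, and the other members of $A_0$ have share $0$. Each member of $A_1$ has share at most $1/(k-h)=\beta-k^{-2}$. Let $\pi$ be a median, and let $\psi_j$ be the proportion of $j$-subsets of $A$ whose first member under $\pi$ lies in $A_1$. Only $O(N^{k-1})$ menus are not $k$-subsets of $A$, so
\[
0\leq\frac{\score(\pi)-\score(\rho>x>b)}{\binom Nk}\leq3k^{-7}-k^{-2}(\psi_k-3k^{-7})+o(1).
\]
Hence $\psi_k\leq4k^{-5}$ for large $N$. If the first member of a subset lies in $A_1$, this remains true when a member of $A_1$ is added. Thus $\psi_k\geq\psi_{k-1}(|A_1|-k)/N$, which gives $\psi_{k-1}\leq8k^{-5}$.

Suppose that $\pi$ ranks $A$ before $b$, and move $b$ to the top. Let $T$ be a $(k-1)$-subset of $A$. If $T$ meets $A_1$ and its first member under $\pi$ lies in $A_0$, then the menu $T\cup\{b\}$ gains at least $\theta-\theta'=k^{-2}$. The other sets $T$ form a proportion at most $\psi_{k-1}+(|A_0|/N)^{k-1}\leq9k^{-5}$, and each loses at most $1$. Only $O(N^{k-2})$ further menus contain $b$. The total gain is positive for large $N$, a contradiction.
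\end{proof}

\subsection{The $k$-wise Extended Always theorem}

Lemma~\ref{l:share} also bounds the share of each individual alternative in a median, with no assumption on the election.

\begin{lemma}\label{l:single}
Let $R$ be the set of alternatives ranked after $x$ in a $k$-wise median. Then $W_j(x,R)\geq g_j(|R|)/(2k)$ for $j\in\{k-2,k-1\}$.
\end{lemma}

\begin{proof}
We may assume that $R\neq\varnothing$. Move $x$ to the bottom. Let $T\subset R$ with $1\leq|T|\leq k-1$, and let $t$ be its first member in the median. In a vote where $t$ wins $T$, the winner of $T\cup\{x\}$ is $t$ or $x$. Hence the menu $T\cup\{x\}$ gains at least $\omega(t,T\setminus\{t\})-2\omega(x,T)$. We sum over $T$ and apply Lemma~\ref{l:share} to the final segment $R$, with $B'=\varnothing$. This gives
\[
0\geq\frac1k\bigl(g_{k-1}(|R|)-1\bigr)-2\bigl(W_{k-1}(x,R)-1\bigr).
\]
The case $j=k-1$ follows, and Lemma~\ref{l:ratio} gives the case $j=k-2$.
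\end{proof}

\begin{theorem}\label{t:always}
If $\PP(x>y)>1-1/(8n)$, then $x$ is ranked before $y$ in every $k$-wise median, for every $k\geq2$.
\end{theorem}

\begin{proof}
We may assume that $k\leq n$. Put $\varepsilon=\PP(y>x)$. Suppose that a median ends with $y>Z>x>R$, put $U=Z\cup R$, and exchange $x$ and $y$. Let $T\subset U$.

A menu $T\cup\{x,y\}$ gains at least $\omega(y,T)-2\varepsilon$. The menus $T\cup\{x\}$ and $T\cup\{y\}$ are affected only if the first member $z$ of $T$ lies in $Z$. In that case, with $T'=T\setminus\{z\}$, their joint gain is
\[
\omega(x,T)-\omega(y,T)+\omega(z,T'\cup\{y\})-\omega(z,T'\cup\{x\})\geq-2\varepsilon.
\]
By Pascal's identity, the total gain is at least $W_{k-2}(y,U)-2\varepsilon\,g_{k-1}(|U|+1)$.

For $0\leq r\leq n-2$, we have
\[
g_{k-1}(r+1)=2g_{k-2}(r)+\binom r{k-1}\leq\Bigl(2+\frac{n-k}{k-1}\Bigr)g_{k-2}(r)\leq\frac{2n}k\,g_{k-2}(r).
\]
Averaging over the votes and applying Lemma~\ref{l:single}, we obtain
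\[
W_{k-2}(y,U)\geq\frac k{2n}\,W_{k-1}(y,U\cup\{x\})\geq\frac1{4n}\,g_{k-1}(|U|+1).
\]
Since $2\varepsilon<1/(4n)$, the exchange has positive gain, a contradiction.
\end{proof}

Only the constant $8$ can be improved. In the profile formed by the $n$ cyclic shifts of a ranking, the majorities of size $1-1/n$ form a cycle, so no ranking respects them all.

\section{A majority rule for dirty alternatives and applications}

\subsection{Locating every alternative}

For an alternative $x$ and the threshold $s=1-1/(16k)$, put
\[
A_x=\{a: a\geq_sx\},\qquad B_x=\{b: x\geq_sb\},\qquad D_x=C\setminus(A_x\cup B_x\cup\{x\}).
\]
We write $\pi(x)$ for the position of $x$ in $\pi$, counted from the top, and set $\Lambda=15000\,k^5$. We have not tried to optimize this value.

\begin{theorem}\label{t:dirty}
For every $k$-wise median $\pi$ and every alternative $x$,
\[
\bigl|\pi(x)-|A_x|-1\bigr|\leq\Lambda\,|D_x|.
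\]
\end{theorem}

The proof rests on a version of the Extended Condorcet criterion that allows a set of exceptional alternatives.

\begin{lemma}\label{l:robust}
Let $C=A\cup D\cup B$ be a partition with $A\geq_{1-1/(8k)}B$. Then every $k$-wise median $\pi$ satisfies $\pi(a)-\pi(b)\leq14400\,k^5|D|$ for all $a\in A$ and $b\in B$.
\end{lemma}

\begin{proof}
By Theorem~\ref{t:k}, we may assume that $\delta=|D|\geq1$. Put
\[
K=8k,\qquad L=3K^2\delta,\qquad r_0=24k^2L.
\]
A \emph{window} is a segment of $\pi$ that starts with a member of $B$, ends with a member of $A$, and is followed by at least $r_0$ alternatives. We shall use the following union bound twice: among the subsets of a set $U$ of any given size at most $k$, the proportion that meet $X\subset U$ is at most $k|X|/|U|$.

\emph{Step 1: exchanges in a short window.} Consider a window of length $\ell\leq3L$, and let $R$ be the set of alternatives after it. Put $g=g_{k-2}$ and $G=g(|R|+\ell)$. The union bound gives $G-g(|R|)\leq Gk\ell/r_0\leq G/K$. If $a$ lies in the window and $R_a$ is the set after $a$ in $\pi$, then Lemma~\ref{l:single} yields
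\[
W_{k-2}(a,R)\geq\frac{g(|R_a|)}{2k}-\bigl(g(|R_a|)-g(|R|)\bigr)\geq\frac G{2k}-\bigl(G-g(|R|)\bigr)\geq\frac{3G}K.
\]
Starting from $\pi$, perform any sequence of exchanges of consecutive alternatives inside the window. Call an exchange \emph{good} if it moves a member of $A$ ahead of a member of $B$. By \eqref{e:swap2}, a good exchange gains at least $3G/K-2G/K=G/K$. By \eqref{e:swap}, any other exchange loses at most $G$. Since $\pi$ is a median,
\begin{equation}\label{e:good}
\#\{\text{good exchanges}\}\leq K\cdot\#\{\text{other exchanges}\}.
\end{equation}

\emph{Step 2: every window has length at most $L$.} Suppose first that $\ell\leq3L$. Let $\alpha$ be the number of members of $A$ in the window, and cut the window after its $\alpha$-th member outside $D$. The first alternative lies in the upper part and the last one in the lower part. The number $t\geq1$ of members of $B$ in the upper part equals the number of members of $A$ in the lower part.

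Move these two groups to the cut, preserving their internal orders, and then pass one group over the other. At least $t^2$ exchanges are good. All exchanges that are not good involve $D$, and there are at most $t\delta$ of them. Hence $t\leq K\delta$ by \eqref{e:good}.

Starting again from $\pi$, move only the first alternative of the window to the cut. Then \eqref{e:good} shows that the upper part has at most $K(t+\delta)$ members of $A$. Moving only the last alternative shows that the lower part has at most $K(t+\delta)$ members of $B$. Therefore,
\[
\ell\leq2t+\delta+2K(t+\delta)\leq(2K^2+4K+1)\delta\leq L.
\]

Now suppose that some window is longer than $L$, and take a shortest such window. Its length exceeds $3L$. One of its positions $L+1,\dots,2L$ holds an alternative $y\notin D$. If $y\in A$, end the window at $y$, and if $y\in B$, start it at $y$. We obtain a shorter window that is still longer than $L$, a contradiction.

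\emph{Step 3: the end of the ranking.} Let $a\in A$ and $b\in B$. We may assume that $\pi(a)-\pi(b)\geq L$. By Step~2, $a$ is among the last $r_0$ alternatives. Let $U$ consist of $b$ and all later alternatives other than $a$. Let $X$ consist of the members of $U$ that lie outside $B$ or among the last $r_0$ alternatives. Step~2 gives $|X|\leq L+\delta+r_0\leq25k^2L$.

Move $a$ just before $b$. Only the menus $T\cup\{a\}$ with $\varnothing\neq T\subset U$ can be affected. If $T$ avoids $X$, then $T$ lies in $B$ and precedes $a$ in $\pi$, so the menu gains at least $1-(k-1)/K-1/K=7/8$. Any other menu loses at most $1$. If $|U|>3k|X|$, then fewer than a third of the sets $T$ meet $X$, and the total gain is positive. Hence
\[
\pi(a)-\pi(b)\leq|U|\leq75k^3L=14400\,k^5\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dirty}]
As in Lemma~\ref{l:trans}, we have $A_x\geq_{1-1/(8k)}B_x$. Apply Lemma~\ref{l:robust} with $D=D_x$, once with $x$ added to $A_x$ and once with $x$ added to $B_x$. We find that at most $14400k^5|D_x|$ members of $B_x$ precede $x$, and that the same bound holds for the members of $A_x$ that follow $x$. At most $|D_x|$ members of $D_x$ precede $x$, and the result follows.
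\end{proof}

\subsection{Applications to space reduction}

Let $m\geq2$, and let $d$ be the classical Kendall-tau distance averaged over the $\binom m2$ pairs of votes. A pair of alternatives that is dirty at the threshold $1-\varepsilon$ contributes at least $2\varepsilon(1-\varepsilon)$ to $d$. Thus, as in \cite{BBN},
\begin{equation}\label{e:dirty}
2\cdot\#\{\text{dirty pairs}\}\leq\frac d{\varepsilon(1-\varepsilon)}.
\end{equation}

\begin{corollary}\label{c:space}
Let $k\geq2$ and consider any election with $m\geq2$ votes.
\begin{itemize}
\item[\rm(a)] In time $O(n^2m)$, one can determine the exact position in all $k$-wise medians of all but at most $(4k+2)d$ alternatives. For $k=3$, at most $10.6\,d$ alternatives remain.
\item[\rm(b)] In time $O(n^2m)$, one can determine the relative order in all $k$-wise medians of all but $O(k^6d)$ pairs.
\item[\rm(c)] A $k$-wise median can be computed in time $2^{O(k^3\sqrt d)}\,\mathrm{poly}(n,m)$.
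\end{itemize}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{t:k} and \eqref{e:dirty} with $\varepsilon=1/(4k)$. For $k=3$, use Theorem~\ref{t:three} and $\varepsilon=(3-\sqrt3)/12$ instead.

Let $I_x$ be the set of integers within distance $\Lambda|D_x|$ of $|A_x|+1$. By Theorem~\ref{t:dirty}, every median places $x$ in $I_x$. By \eqref{e:dirty}, we have $\sum_x|D_x|\leq32kd$. Fix a median $\pi$ for the analysis.

For (b), the order of $x$ and $y$ is determined whenever $I_x$ and $I_y$ are disjoint. If they meet and $|D_y|\leq|D_x|$, then $|\pi(x)-\pi(y)|\leq4\Lambda|D_x|$. For a given $x$, this allows at most $8\Lambda|D_x|$ alternatives $y$. Hence at most $256\Lambda kd=O(k^6d)$ pairs remain.

For (c), we use dynamic programming over initial segments, as in \cite{GPS,KS}. The first $h$ alternatives of a median include every $x$ with $\max I_x\leq h$ and no $x$ with $\min I_x>h$. Suppose that $u$ alternatives fall under neither case. Each of them satisfies $|\pi(x)-h-1/2|\leq2\Lambda|D_x|$. Their positions are distinct, so summing gives $u^2/4\leq64\Lambda kd$. For each $h$, we can therefore list $2^{O(k^3\sqrt d)}$ sets that include all initial segments of length $h$ of medians.

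Join listed sets $S$ and $S\cup\{x\}$ by an arc of weight $W_{k-1}(x,C\setminus(S\cup\{x\}))$, which is computable in polynomial time. By \eqref{e:score}, the medians are exactly the heaviest paths from $\varnothing$ to $C$ in this acyclic graph.
\end{proof}

For fixed $k$, the bound in (b) is optimal up to a constant factor. In an election with two votes, both votes are medians by the triangle inequality, and they disagree on $d$ pairs.

\section{Concluding remarks}

Every $k$-wise Kemeny scheme has a majority rule whose threshold does not depend on the size of the election, but Theorem~\ref{t:k} shows that no threshold below $1$ serves all $k$ at once. The exact values are now known for $k=2$ and $k=3$. We have not determined $s_k$ or $t_k$ for any $k\geq4$. The construction that is optimal for $k=3$ differs from the one used for large $k$, and we do not know whether a single formula covers all cases.

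The rules of Theorems~\ref{t:three}, \ref{t:k} and \ref{t:always} need only the results of the duels. For $k=3$, the constraints they produce can serve as initial constraints for the Iterated $3$-wise Major Order Theorem of \cite{PH1}. Theorem~\ref{t:dirty} would need a much smaller constant to be used in the same way on real data. It also remains open whether that theorem holds at every threshold above $s_k$.

\end{document}
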